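\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sign}{\operatorname{sign}}

\title{Subspace Block Sparse Kaczmarz for Randomly Corrupted Walsh Systems and a Quadratic Barrier for Statistical Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-based sparse Kaczmarz methods have guarantees for subgaussian rows, but can stall on the transform measurements used in imaging. We study the recovery of an arbitrary $s$-sparse vector of length $n$ from $m$ random rows of the Walsh--Hadamard or discrete Fourier matrix. Each measurement, independently with a fixed probability $\beta\in(0,1/2)$, may be replaced by an arbitrary value. With unlimited computation $O(s\log^4 n)$ rows suffice, whereas $\ell_1$ regression uses about $s^2\log n$. In the Walsh case we give an averaged block method that, for any integer $j\ge0$ with $2^j\le s$, converges linearly up to a noise horizon from $O((j+1)2^{-j/150}s^2\log n)$ rows, at cost $(2n)^j\operatorname{poly}(m,n)$ per iteration. Thus $O(s^{2-1/150}\log^2 n)$ rows suffice in quasi-polynomial time. The blocks are affine subspaces, and the analysis rests on the polynomial Freiman--Ruzsa theorem. In the statistical query model this tradeoff is optimal up to the constant in the exponent: for $s\le n^{1/4}$ and a sample parameter $C_\beta s^{2-1/150}\le M\le s^2/C_\beta$, the noiseless Walsh problem has query complexity $n^{\Theta(\log(s^2/M))}$. For the Fourier matrix, with $s=\lfloor n^\alpha\rfloor$, $0<\alpha\le1/5$, and inverse-polynomial noise, polynomially many statistical queries require $M\ge s^{2-o(1)}$.
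\end{abstract}

\section{Introduction}

In compressed sensing and imaging, a sparse object is often observed through a few coefficients of a fixed transform, and some of the readings are destroyed by faults in detection, transmission or storage. This leads to a linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad b=A\hat x+b^c+r,
\end{equation}
where $A$ has $m$ rows and $n$ columns, $\hat x$ has at most $s$ nonzero entries, $b^c$ contains corruptions of arbitrary size, and $r$ is small noise. Zhang, Wang and Zhang \cite{ZWZ} combined quantile screening with the sparse Kaczmarz method and its averaged block version to solve such systems. Their conditions are verified for tall subgaussian matrices, for which a quantile of the residual reflects the size of the error.

Transform measurements lack this property. The Walsh transform of an $s$-sparse vector can vanish outside a fraction $1/s$ of the rows, and the few informative equations then look like corruptions. An adversary who picks the corrupted positions can erase such a vector. We therefore let the positions be random, while the corrupted values and the signal remain arbitrary. In this model a nearly linear number of equations determines $\hat x$. However, the stable polynomial-time methods known to us either use about $s^2$ equations \cite{CD} or assume that the signal is random \cite{Li,NT}. Is the quadratic number of equations necessary, and how much computation does it take to go below it?

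For Walsh systems we show that a factor $T$ can be saved, for $T$ up to a small power of $s$, at a cost of $n^{O(\log T)}$ operations. We also show that statistical query algorithms need $n^{\Omega(\log T)}$ queries to save this factor when $s\le n^{1/4}$. Our method can itself be run with statistical queries, so the two bounds match in one model. It fits the data on all affine subspaces of small codimension at once. It works because the transform of a nearly sparse vector is either spread out, in which case the whole system detects it, or has noticeable mass on a small affine subspace, in which case one block does. For the discrete Fourier matrix with inverse-polynomial noise, we prove that the exponent $2$ is again a barrier for polynomially many statistical queries.

\subsection{Notations}

Let $\Gamma$ be the group $\mathbb F_2^d$ with $n=2^d$ (the \emph{Walsh case}) or $\mathbb Z/n\mathbb Z$ (the \emph{Fourier case}), where $n\ge2$. Its characters are $\chi_\xi(t)=(-1)^{\xi\cdot t}$ and $\chi_\xi(t)=e^{2\pi\mathrm i\xi t/n}$, respectively. Vectors are real in the first case and complex in the second. We write $\|\cdot\|$ for the Euclidean norm and $\mu(D)=|D|/n$ for the density of $D\subset\Gamma$. The average $\E_t$ and the norms $\|\cdot\|_{L^p}$ refer to the uniform probability on $\Gamma$. Put
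\[
f_x=\sum_\xi x_\xi\chi_\xi,\qquad\text{so that}\qquad \|f_x\|_{L^2}=\|x\|,\quad \|f_x\|_{L^\infty}\le\|x\|_1 .
\]
The operator $\mathcal H_s$ keeps $s$ entries of largest modulus. It satisfies $\|\mathcal H_s(v)-x\|\le2\|v-x\|$ for every $s$-sparse $x$. Throughout, $\gamma=1-2\beta$, and $c,C$ are positive absolute constants whose values may change.

\subsection{Related work}

\subsubsection{Quantile and block sparse Kaczmarz}
Linear convergence of the randomized sparse Kaczmarz method was proved in \cite{SL}, and averaged blocks were analyzed in \cite{Nec,TL}. Quantile screening was introduced in \cite{HNRS}, and was combined with blocks in \cite{CJNR} and with sparsity in \cite{ZWZ}. Recent work treats momentum \cite{ZZWZ}, streaming data with Massart noise \cite{BCCMNW}, and the noise horizon \cite{SR}. Example~\ref{ex:comb} shows why a global quantile does not suffice for our rows.

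\subsubsection{Sparse recovery from corrupted measurements}
For Gaussian rows, $\ell_1$ regression tolerates any fraction below about $0.239$ of adversarial corruptions with $O(s\log(en/s))$ equations \cite{KP}. For bounded orthonormal systems, Li \cite{Li} and Nguyen and Tran \cite{NT} allow a constant fraction of corruptions with a nearly linear number of equations. Their assumptions include random signs for the signal.

The closest work is that of Chen and De \cite{CD}, who study arbitrary Fourier-sparse functions with randomly placed outliers. On the Boolean cube, their linear program handles every $\beta<1/2$ with a number of samples that is quadratic in $s$ up to logarithms. The case $j=0$ of Theorem~\ref{th:upper} is essentially their guarantee. What is new is the case $j\ge1$ and the lower bounds.

\subsubsection{Statistical queries and additive structure}
Statistical queries were introduced by Kearns \cite{Kearns}. We use the oracle and the pairwise correlation method of \cite{FGRVX}, and the simulation of gradient methods from \cite{FGV}. Computational gaps caused by corrupted responses are known in non-sparse regression \cite{DGKLP,DGKPX}.

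Indicators of subgroups are the extremal functions of the discrete uncertainty principle \cite{DS}, and they give lower bounds for restricted isometries of Walsh matrices \cite{BLLMR}. The observation that randomly placed errors remain harmless after reweighting the samples comes from learning with Massart noise \cite{CKMY,DPT}. Passing from additive energy to a subspace through the Balog--Szemer\'edi--Gowers and Freiman--Ruzsa theorems is a familiar step in property testing \cite{Sam}. The polynomial bounds of \cite{GGMT} are what make our saving a power of $s$.

\subsection{Contribution and organization}

For uniformly random rows, randomly placed corruptions and fixed $\beta\in(0,1/2)$, we prove the following.
\begin{itemize}
\item A subspace block sparse Kaczmarz method recovers all $s$-sparse vectors from $O(s^{2-1/150}\log^2n)$ Walsh equations in quasi-polynomial time, with noise amplification $O(\sqrt s)$. A parameter interpolates between this and polynomial time (Theorem~\ref{th:upper}).
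\item For $s\le n^{1/4}$ and $C_\beta s^{2-1/150}\le M\le s^2/C_\beta$, the noiseless Walsh problem has statistical query complexity $n^{\Theta(\log(s^2/M))}$ (Theorem~\ref{th:walsh} and Corollary~\ref{cor:tight}).
\item For Fourier systems with $s=\lfloor n^\alpha\rfloor$, $0<\alpha\le1/5$, and inverse-polynomial noise, polynomially many statistical queries require $M\ge s^{2-o(1)}$ (Theorem~\ref{th:fourier}).
\end{itemize}
The lower bounds concern statistical query algorithms only. The block method is a complexity result, and we make no claim that it is practical.

Section~2 fixes the model and collects tools. Section~3 presents the method and its convergence theorem. Section~4 gives the lower bounds, and Section~5 concludes. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{Randomly corrupted transform systems}

\noindent\textbf{Assumption 1.} The points $t_1,\dots,t_m$ are independent and uniform in $\Gamma$, and the rows of $A$ are $a_i=(\chi_\xi(t_i))_\xi$, so that $(Ax)_i=f_x(t_i)$. Each index is \emph{exposed} with probability $\beta<1/2$, independently of the other indices and of the points. The vector $b^c$ vanishes at the indices that are not exposed.

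\medskip
The solver does not know which indices are exposed. The $s$-sparse vector $\hat x$, the values of $b^c$ and the noise $r$ may be chosen after the points and the exposed set have been drawn.

\begin{example}\label{ex:comb}
In the Walsh case, let $V$ be a subspace of codimension $\ell$, and let $x_V=2^{-\ell}\one_{V^\perp}$. Then $x_V$ is $2^\ell$-sparse and $f_{x_V}=\one_V$. Take $\hat x=x_V$ and $r=0$. At the starting point $0$, every equation that is not exposed and has $t_i\notin V$ has zero residual. If $q<(1-\beta)(1-2^{-\ell})$, the $q$-quantile of the absolute residuals is therefore zero with probability tending to one as $m\to\infty$. On this event, Quantile-RaSK \cite{ZWZ} with the inexact step never moves.
\end{example}

The difficulty is not a lack of information. The next lemma combines the restricted isometry property with pairwise tests in the style of \cite{Birge}. For $x\ne x'$ let
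\[
\Psi(x,x')=\frac1{m\|x-x'\|}\sum_{i=1}^m|f_{x-x'}(t_i)|\Big(|b_i-f_x(t_i)|-|b_i-f_{x'}(t_i)|\Big).
\]

\begin{lemma}\label{lem:info}
Under Assumption~1, let $m\ge C\gamma^{-2}s\log^4(2n)$. With probability at least $1-C/n$, the following holds for all $\hat x,b^c,r$ and all $\nu\ge\|r\|/\sqrt m$. The condition
\[
\Psi(x,x')\le3\nu\quad\text{for all $s$-sparse }x'\ne x
\]
is satisfied by $x=\hat x$, and every $s$-sparse $x$ that satisfies it has $\|x-\hat x\|\le12\nu/\gamma$.
\end{lemma}

\subsection{Additive structure}

The additive energy $\mathcal E(K)$ of $K\subset\mathbb F_2^d$ is the number of $(u_1,u_2,u_3,u_4)\in K^4$ with $u_1+u_2=u_3+u_4$. We use a form of the Balog--Szemer\'edi--Gowers theorem and the polynomial Freiman--Ruzsa theorem.

\begin{lemma}[\cite{RS}]\label{lem:bsg}
If $K\ne\emptyset$ and $\mathcal E(K)\ge|K|^3/\tau$, then some $K'\subset K$ satisfies $|K'|\ge|K|/(2\sqrt\tau)$ and $|K'+K'|\le C\tau^4|K'|$.
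\end{lemma}

\begin{lemma}[\cite{GGMT}]\label{lem:pfr}
If $\emptyset\ne K'\subset\mathbb F_2^d$ and $|K'+K'|\le\tau|K'|$, then $K'$ is covered by at most $2\tau^{12}$ cosets of a subspace with at most $|K'|$ elements.
\end{lemma}

\subsection{Statistical queries}

A law $P$ of one equation $(t,b)$ is \emph{admissible} for $\hat x$ at noise level $\nu$ if it arises as follows. The point $t$ is uniform. The equation is exposed with probability $\beta$, independently of $t$. If it is not exposed, then $|b-f_{\hat x}(t)|\le\nu$.

\begin{definition}[\cite{FGRVX}]
Given a measurable function $\psi(t,b)\in[0,1]$ with mean $\bar\psi$ under $P$, the oracle $\mathrm{VSTAT}(M)$ returns a number within $\max\{1/M,\sqrt{\bar\psi(1-\bar\psi)/M}\}$ of $\bar\psi$.
\end{definition}

This is the accuracy of an average over $M$ equations. Queries may be adaptive, and computation between them is free. We say that an algorithm \emph{recovers $s$-sparse vectors at noise level $\nu$} if it returns $x$ with $\|x-\hat x\|\le1/(4s)$ with probability at least $2/3$, for every $s$-sparse $\hat x$ with $\|\hat x\|\le1$, every admissible law and every valid oracle.

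\section{The subspace block sparse Kaczmarz method}

\subsection{The proposed method}

In the Walsh case, let $\cD_j$ be the family of affine subspaces of $\Gamma$ of codimension at most $j$. Each is cut out by $j$ affine equations, so $|\cD_j|\le(2n)^j$. In the Fourier case we use only $\cD_0=\{\Gamma\}$. At the iterate $x_k$, the block $D$ has the loss
\[
L_D(x)=\frac1{m\sqrt{\mu(D)}}\sum_{i:\,t_i\in D}\Big(|b_i-f_x(t_i)|-|b_i-f_{x_k}(t_i)|\Big).
\]
The corruptions are randomly placed, so they form a minority in every block. Consequently $\hat x$ nearly minimizes all these losses at the same time. The method looks for a point with this property, and never needs to know which block is informative.

\begin{algorithm}[H]
\caption{Subspace block sparse Kaczmarz (SBSK)}
\begin{algorithmic}[1]
\State \textbf{Input}: $A$, $b$, parameters $s$, $j$ and $R\ge\|\hat x\|$; set $x_0=0$
\For{$k=0,1,2,\dots$}
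\State set $R_k=2^{-k}R$, $\rho_k=\sqrt{2s}R_k$, $\epsilon_k=\rho_k/\sqrt m$, $\Omega_k=\{x:\|x-x_k\|_1\le\rho_k\}$
\State for each $D\in\cD_j$, compute $l_D$ with $|l_D-\min_{\Omega_k}L_D|\le\epsilon_k$
\State find $u\in\Omega_k$ with $\Phi(u)\le\min_{\Omega_k}\Phi+\epsilon_k$, where $\Phi=\max_{D\in\cD_j}(L_D-l_D)$
\State let $v$ be the Euclidean projection of $u$ onto $\{x:\|x-x_k\|\le R_k\}$
\State set $x_{k+1}=\mathcal H_s(v)$
\EndFor
\end{algorithmic}
\end{algorithm}

Each minimization in lines 4 and 5 starts at $x_k$ and averages the first $T=16nm$ iterates of
\begin{equation}\label{eq:step}
y\leftarrow\Pi_{\Omega_k}\Big(y+\frac{\rho_k}{4\sqrt{nT}}\cdot\frac1{m\sqrt{\mu(D)}}\sum_{i:\,t_i\in D}\sign\big(b_i-f_y(t_i)\big)\,\overline{a_i}\Big).
\end{equation}
In line 4 the block is fixed. In line 5 it is a block that attains $\Phi(y)$. The update is an averaged block Kaczmarz step with weights inversely proportional to the absolute residuals. The Euclidean projection $\Pi_{\Omega_k}$ is a soft shrinkage centered at $x_k$.

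\subsection{SBSK for corrupted and noisy linear systems}

For a function $f$ on $\Gamma$ define
\[
[f]_D=\mu(D)^{-1/2}\,\E_t\big(\one_D|f|\big).
\]
Let $\sigma_i=-1$ if $i$ is exposed and $\sigma_i=1$ otherwise. We first bound the sampling error on all blocks.

\begin{lemma}\label{lem:dev}
Under Assumption~1, let $m\ge2^j(j+1)\log(2n)$ and $\eta=C\sqrt{(j+1)\log(2n)/m}$. With probability at least $1-1/n$, every $D\in\cD_j$ satisfies $|\{i:t_i\in D\}|\le4\mu(D)m$ and
\[
\frac1{m\sqrt{\mu(D)}}\sum_{i:\,t_i\in D}\sigma_i|f_z(t_i)|\ \ge\ \gamma[f_z]_D-\eta\|z\|_1\qquad\text{for all }z.
\]
\end{lemma}

The next inequality is the core of the analysis. For $j=0$ it is elementary, and Example~\ref{ex:comb} shows that it is then sharp. The gain comes from taking the best block.

\begin{lemma}[block inequality]\label{lem:block}
In the Walsh case, let $2^j\le S$ and $\|z\|_1\le\sqrt S\|z\|$. Then
\[
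\max_{D\in\cD_j}[f_z]_D\ \ge\ c\,2^{j/300}\,\frac{\|z\|}{\sqrt S}.
\]
For $j=0$ this also holds in the Fourier case.
\end{lemma}

We can now state the first main result.

\begin{theorem}[corrupted and noisy case]\label{th:upper}
Let $\beta<1/2$. In the Walsh case let $j\ge0$ be an integer with $2^j\le s$. In the Fourier case let $j=0$.

\smallskip\noindent
(a) Suppose that Assumption~1 holds and
\begin{equation}\label{eq:m}
m\ \ge\ C\gamma^{-2}(j+1)\,2^{-j/150}\,s^2\log(2n).
\end{equation}
With probability at least $1-1/n$, for all $s$-sparse $\hat x$ with $\|\hat x\|\le R$, all $b^c$ and $r$, and all $k$, the iterates of SBSK satisfy
\begin{equation}\label{eq:conv}
\|x_k-\hat x\|\ \le\ 2^{-k}R+C\gamma^{-1}\sqrt s\,\nu,
\end{equation}
where $\nu=\|r\|/\sqrt m$. One iteration takes $(2n)^j\operatorname{poly}(m,n)$ arithmetic operations.

\smallskip\noindent
(b) If $M\ge C\gamma^{-2}2^{-j/150}s^2$, then SBSK can be run with $O((2n)^jn^2M)$ queries to $\mathrm{VSTAT}(M)$ per iteration, and \eqref{eq:conv} holds for every admissible law at noise level $\nu$.
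\end{theorem}

\begin{remark}
For $j=\lfloor\log_2s\rfloor$ and $s\ge2$, it suffices that $m\ge C\gamma^{-2}s^{2-1/150}\log^2(2n)$. An iteration then costs $n^{O(\log s)}\operatorname{poly}(m)$, while the number of possible supports is $\binom ns$. The method does not use $\beta$. Its rate depends neither on the size of the corruptions nor on the smallest nonzero entry of $\hat x$. We have not optimized the constant $150$.
\end{remark}

\section{The quadratic barrier}

\subsection{Walsh case}

The hard instance has no noise, and its corruptions are as simple as possible: every exposed measurement reads $1$. The signal is either $0$ or $x_V$ for a random subspace $V$.

\begin{theorem}[Walsh case]\label{th:walsh}
Let $0<\beta<1/2$, $s\le n^{1/4}$, and $M\le\beta2^{-j}s^2/16$ for an integer $j\ge1$. Every algorithm that recovers $s$-sparse vectors at noise level $0$ makes at least $n^{j/4}/4$ queries to $\mathrm{VSTAT}(M)$.
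\end{theorem}

Together with Theorem~\ref{th:upper}(b), this determines the complexity in a polynomial range below $s^2$.

\begin{corollary}\label{cor:tight}
For each $\beta\in(0,1/2)$ there is a constant $C_\beta$ with the following property. In the Walsh case, let
\[
s\le n^{1/4},\qquad C_\beta s^{2-1/150}\le M\le s^2/C_\beta .
\]
Then the least number of queries to $\mathrm{VSTAT}(M)$ needed to recover $s$-sparse vectors at noise level $0$ is $n^{\Theta(\log(s^2/M))}$, with absolute implied constants.
\end{corollary}

\begin{remark}
For the program $\min_x\|x\|_1+\lambda\|Ax-b\|_1$ of \cite{Li,NT}, the barrier can be seen directly. Let $s=2^\ell$, let $m_V$ count the indices with $t_i\in V$, and let $m_0$ count the exposed indices whose point is sampled only once. Suppose that $0$ is a minimizer when $\hat x=0$ and all exposed measurements read $1$. Then $\lambda\|A^Ty\|_\infty\le1$ for some $y$ that equals $1$ at the exposed indices, and Parseval's identity gives $\lambda\sqrt{m_0}\le1$. If $x_V$ is also a minimizer for the clean data $Ax_V$, comparison with $0$ gives $\lambda m_V\ge1$. A single $\lambda$ can therefore serve both inputs only if $m_V^2\ge m_0$. For $s\ll m\ll n$ these counts concentrate around $m/s$ and $\beta m$, which forces $m\gtrsim\beta s^2$.
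\end{remark}

\subsection{Fourier case}

A cyclic group has few subgroups, so we replace $V$ by a Bohr set. The transform of the signal is no longer constant on this set, and its precise values could reveal the set. We hide them by multiplying with a random trigonometric polynomial that has few terms.

\begin{theorem}[Fourier case]\label{th:fourier}
Fix $\beta\in(0,1/2)$, $\alpha\in(0,1/5]$, $\varepsilon\in(0,1)$ and $B\ge1$. For all sufficiently large $n$, with $s=\lfloor n^\alpha\rfloor$ and $M\le s^{2-\varepsilon}$, no algorithm recovers $s$-sparse vectors at noise level $n^{-B}$ with at most $n^B$ queries to $\mathrm{VSTAT}(M)$.
\end{theorem}

\begin{remark}
The exponent $2$ is sharp. By Theorem~\ref{th:upper}(b) with $j=0$, polynomially many queries suffice for the same task when $M=C\gamma^{-2}s^2$. By Lemma~\ref{lem:info}, unlimited computation solves it from $O(\gamma^{-2}s\log^4n)$ equations. Theorem~\ref{th:fourier} makes no claim about exactly noiseless Fourier data.
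\end{remark}

\section{Conclusion}

Randomly placed corruptions leave the number of Walsh or Fourier equations that determine a sparse vector nearly linear in $s$. In the regimes of Theorems~\ref{th:walsh} and~\ref{th:fourier}, they make the sample parameter essentially quadratic for algorithms that use polynomially many statistical queries. For Walsh systems, subspace blocks cross this barrier at a quasi-polynomial cost, which is optimal in that model up to the constant in the exponent. It remains open whether quasi-polynomial time suffices down to $m=s\operatorname{polylog}n$, whether a power of $s$ can be saved in quasi-polynomial time for noisy Fourier systems, and whether the factor $\sqrt s$ in \eqref{eq:conv} can be removed.

\section*{Appendix}

For any $x$, the triangle inequality gives
\begin{equation}\label{eq:point}
|b_i-f_x(t_i)|-|b_i-f_{\hat x}(t_i)|\ \ge\ \sigma_i|f_{x-\hat x}(t_i)|-2|r_i|.
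\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:info}]
We use the restricted isometry theorem for bounded orthonormal systems \cite[Theorem~12.31]{FR}. It states that $m'\ge C\delta^{-2}s\log^4(2n)$ independent uniform points satisfy
\[
\Big|\frac1{m'}\sum_i|f_z(t_i)|^2-\|z\|^2\Big|\le\delta\|z\|^2\qquad\text{for all $2s$-sparse }z
\]
with probability at least $1-C/n$. Take $\delta=\gamma/10$. With probability at least $1-1/n$, at least $(1-\beta-\delta)m$ indices are not exposed. Apply the theorem to these indices and to all indices. For all $2s$-sparse $z$,
\[
\frac1m\sum_i\sigma_i|f_z(t_i)|^2\ge\big(2(1-\delta)(1-\beta-\delta)-(1+\delta)\big)\|z\|^2\ge\frac\gamma2\|z\|^2 .
\]
By \eqref{eq:point} and the Cauchy--Schwarz inequality, $\Psi(x,\hat x)\ge\frac\gamma2\|x-\hat x\|-3\nu$ for every $s$-sparse $x\ne\hat x$. Both claims follow, since $\Psi(\hat x,x)=-\Psi(x,\hat x)$.
\end{proof}

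\begin{proof}[Proof of Lemma \ref{lem:dev}]
Fix $D$ and let
\[
Z_D=\sup_{\|z\|_1\le1}\Big|\frac1m\sum_i\sigma_i\one_D(t_i)|f_z(t_i)|-\gamma\E_t(\one_D|f_z|)\Big|.
\]
Each summand has mean $\gamma\E_t(\one_D|f_z|)$, because $\sigma_i$ is independent of $t_i$. Let $\zeta_i$ be independent uniform signs. Symmetrization, the contraction principle and the subgaussian maximal inequality \cite{BLM} give
\[
\E Z_D\le\frac Cm\,\E\max_\xi\Big|\sum_i\zeta_i\one_D(t_i)\chi_\xi(t_i)\Big|\le C\sqrt{\frac{\mu(D)\log(2n)}m}.
\]
In the complex case we first write $|f_z|$ as $\pi/2$ times the average of $|\operatorname{Re}f_{e^{\mathrm i\theta}z}|$ over $\theta$, and apply the real contraction principle.

The summands are bounded by $1$ and have second moment at most $\mu(D)$. Put $h=(j+1)\log(2n)$. By Talagrand's inequality \cite[Chapter~12]{BLM}, with probability at least $1-e^{-h}$,
\[
Z_D\le2\E Z_D+C\sqrt{\mu(D)h/m}+Ch/m\le\eta\sqrt{\mu(D)},
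\]
where we used $h\le\mu(D)m$. By Chernoff's bound, $D$ contains more than $4\mu(D)m$ sample points with probability at most $e^{-\mu(D)m}\le e^{-h}$. The total failure probability is at most $2(2n)^je^{-h}=1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Normalize $\|z\|=1$. Write $f=f_z$ and $\|f\|_{L^1}=\Lambda/\sqrt S$. Since $\|f\|_{L^\infty}\le\sqrt S$, we have $1=\|f\|_{L^2}^2\le\Lambda$. The block $\Gamma$ gives
\begin{equation}\label{eq:whole}
[f]_\Gamma=\Lambda/\sqrt S,
\end{equation}
which settles $j=0$. The rest of the proof concerns the Walsh case.

\smallskip\noindent\textbf{Step 1: the large values form a set of high energy.}
Let $K=\{t:|f(t)|\ge\sqrt S/(2\Lambda)\}$ and $I=\E_t(\one_K|f|)$. The complement of $K$ contributes at most $1/2$ to $\E_tf^2$, so $\E_t(\one_Kf^2)\ge1/2$. Hence
\begin{equation}\label{eq:K}
\mu(K)\ge\frac1{2S},\qquad I\ge\frac1{2\sqrt S},\qquad I\ge\frac{\mu(K)\sqrt S}{2\Lambda}.
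\end{equation}
Let $y$ be the vector with $f_y=\one_K\sign f$. By orthogonality of the characters,
\[
\|y\|_4^4=n^{-3}\sum_{u_1+u_2=u_3+u_4}f_y(u_1)f_y(u_2)f_y(u_3)f_y(u_4)\le n^{-3}\mathcal E(K).
\]
Parseval's identity and H\"older's inequality give
\[
I=\langle z,y\rangle\le\|z\|_{4/3}\|y\|_4\le\|z\|_1^{1/2}\|z\|^{1/2}\|y\|_4\le S^{1/4}\|y\|_4 .
\]
Use the second bound in \eqref{eq:K} once and the third three times. This yields
\[
\mathcal E(K)\ge\frac{n^3I^4}S\ge\frac{|K|^3}{16\Lambda^3}.
\]

\noindent\textbf{Step 2: a coset captures part of this set.}
Put $\tau=16\Lambda^3$. Lemma~\ref{lem:bsg} gives a set $K'\subset K$, and Lemma~\ref{lem:pfr} covers it by at most $C\tau^{48}$ cosets of size at most $|K|$. One of them, $D_0$, satisfies
\[
|K\cap D_0|\ge c\tau^{-48.5}|K|\ge c\Lambda^{-146}|K|.
\]
Therefore $\mu(D_0)\le\mu(K)$ and
\[
\E_t(\one_{D_0}|f|)\ge c\Lambda^{-147}\sqrt S\,\mu(K).
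\]

\noindent\textbf{Step 3: choice of the block.}
If $D_0$ has codimension at most $j$, take $D=D_0$. By \eqref{eq:K} and $2^j\le S$,
\[
[f]_D\ge c\Lambda^{-147}\sqrt{S\mu(K)}\ge c\Lambda^{-147}2^{j/2}/\sqrt S .
\]
Otherwise take an affine subspace $D\supset D_0$ of codimension exactly $j$. Then
\[
[f]_D\ge2^{j/2}c\Lambda^{-147}\sqrt S\,\mu(K)\ge c\Lambda^{-147}2^{j/2}/\sqrt S .
\]
Together with \eqref{eq:whole}, this gives
\[
\sqrt S\max_{D\in\cD_j}[f]_D\ge\max\{\Lambda,\ c\Lambda^{-147}2^{j/2}\}\ge c\,2^{j/296}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We use the standard bound for inexact projected subgradient steps. Let $\phi$ be convex on $\Omega_k$ and let $y_0=x_k$. Suppose that $\|g_i\|\le H$ and
\[
\phi(x)\ge\phi(y_i)+\operatorname{Re}\langle g_i,x-y_i\rangle-\epsilon'\qquad\text{for all }x\in\Omega_k,
\]
and set $y_{i+1}=\Pi_{\Omega_k}(y_i-\rho_kg_i/(H\sqrt T))$. Summing the changes in squared distance to a minimizer shows that the average $\bar y$ of $y_0,\dots,y_{T-1}$ satisfies
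\begin{equation}\label{eq:sub}
\phi(\bar y)\le\min_{\Omega_k}\phi+H\rho_k/\sqrt T+\epsilon'.
\end{equation}

(a) Since $2^j\le s$, condition \eqref{eq:m} implies the hypothesis of Lemma~\ref{lem:dev}. We work on its event. The subgradients used in \eqref{eq:step} have norm at most $H=4\sqrt n$. By \eqref{eq:sub} with $\epsilon'=0$, lines 4 and 5 reach the accuracy $\epsilon_k$. The operation count follows from $|\cD_j|\le(2n)^j$.

\smallskip\noindent\textbf{Step 1: the error is small on every block.}
Suppose that $\|x_k-\hat x\|\le R_k$. Both vectors are $s$-sparse, so $\hat x\in\Omega_k$, and every $x\in\Omega_k$ has $\|x-\hat x\|_1\le2\rho_k$. The Cauchy--Schwarz inequality gives $\sum_{t_i\in D}|r_i|\le2m\sqrt{\mu(D)}\,\nu$. By \eqref{eq:point} and Lemma~\ref{lem:dev},
\begin{equation}\label{eq:gap}
L_D(x)-L_D(\hat x)\ge\gamma[f_{x-\hat x}]_D-e_k\qquad(x\in\Omega_k,\ D\in\cD_j),
\end{equation}
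where $e_k=2\eta\rho_k+4\nu$. It follows that
\[
L_D(\hat x)-e_k-\epsilon_k\le l_D\le L_D(\hat x)+\epsilon_k .
\]
The first inequality gives $\Phi(\hat x)\le e_k+\epsilon_k$, and so $\Phi(u)\le e_k+2\epsilon_k$. The second then gives $L_D(u)-L_D(\hat x)\le e_k+3\epsilon_k$ for every $D$. Using \eqref{eq:gap} again,
\begin{equation}\label{eq:small}
\gamma\max_{D\in\cD_j}[f_{u-\hat x}]_D\le2e_k+3\epsilon_k .
\end{equation}

\noindent\textbf{Step 2: the error is halved.}
Suppose that $\|u-\hat x\|>R_k/4$. Then $\|u-\hat x\|_1\le2\rho_k\le\sqrt{128s}\,\|u-\hat x\|$. Lemma~\ref{lem:block} with $S=128s$ and \eqref{eq:small} imply
\[
c\gamma\,2^{j/300}\frac{R_k}{\sqrt s}\le\Big(4\eta+\frac3{\sqrt m}\Big)\sqrt{2s}\,R_k+8\nu .
\]
By \eqref{eq:m}, the first term on the right is at most half of the left side. Hence $R_k\le R_*$, where $R_*=C\gamma^{-1}\sqrt s\,\nu$.

So if $R_k>R_*$, then $\|u-\hat x\|\le R_k/4$. The ball in line 6 contains $\hat x$, and thus
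\[
\|x_{k+1}-\hat x\|\le2\|v-\hat x\|\le2\|u-\hat x\|\le R_{k+1}.
\]

\noindent\textbf{Step 3: the noise horizon.}
By induction, $\|x_k-\hat x\|\le R_k$ up to and including the first index $k_0$ with $R_{k_0}\le R_*$, and for all $k$ if there is no such index. For every $k$ we have $\|x_{k+1}-x_k\|\le2\|v-x_k\|\le2R_k$, because $x_k$ is $s$-sparse. Therefore $\|x_k-\hat x\|\le5R_*$ for $k\ge k_0$. This proves \eqref{eq:conv}.

\smallskip
(b) Replace the sample average in $L_D$ by the expectation under $P$. Taking expectations in \eqref{eq:point} gives \eqref{eq:gap} with $e_k=2\nu$.

Let $g(t,b)$ be real with $|g|\le1$. Since $M\ge2^j\ge1/\mu(D)$, the two queries $\one_Dg_+$ and $\one_Dg_-$ determine $\mu(D)^{-1/2}\E(\one_Dg)$ within $2/\sqrt M$. The integrand of $L_D$ is bounded by $\rho_k$ on $\Omega_k$. We can thus evaluate $L_D$ within $2\rho_k/\sqrt M$, and each coordinate of a subgradient within $4/\sqrt M$.

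In line 5, choose the block with the largest estimated value. The $\ell_1$ diameter of $\Omega_k$ is $2\rho_k$, so \eqref{eq:sub} applies in both lines with $H=5\sqrt n$ and $\epsilon'\le12\rho_k/\sqrt M$. With $T=\lceil25nM\rceil$, lines 4 and 5 reach the accuracy $\epsilon_k=15\rho_k/\sqrt M$ using $O(|\cD_j|n^2M)$ queries. Steps 1--3 apply with these values of $e_k$ and $\epsilon_k$, and the assumption on $M$ replaces \eqref{eq:m}.
\end{proof}

The lower bounds use two lemmas, which are versions of arguments in \cite{FGRVX}.

\begin{lemma}\label{lem:sq}
Let $P_0$ be admissible for the zero vector. Let $P_1$ be a random law which, with probability at least $0.98$, is admissible at noise level $\nu$ for an $s$-sparse $\hat x$ with $1/(2s)<\|\hat x\|\le1$. Write $\bar\psi_i$ for the mean of $\psi$ under $P_i$. Suppose that $P_0$ has noise level $0$ and that, for every fixed query $\psi$,
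\begin{equation}\label{eq:valid}
|\bar\psi_1-\bar\psi_0|\le\max\Big\{\frac1M,\sqrt{\frac{\bar\psi_0(1-\bar\psi_0)}{2M}}\Big\}
\end{equation}
fails with probability at most $\delta_0$. Then recovery at noise level $\nu$ needs at least $1/(4\delta_0)$ queries.
\end{lemma}

\begin{proof}
Under \eqref{eq:valid}, $\bar\psi_0$ is a valid answer for $P_1$. Otherwise $\Delta=|\bar\psi_1-\bar\psi_0|$ satisfies $\Delta>1/M$ and $M\Delta^2>\bar\psi_1(1-\bar\psi_1)$. Then $\bar\psi_0(1-\bar\psi_0)\le\bar\psi_1(1-\bar\psi_1)+\Delta<2M\Delta^2$, which contradicts \eqref{eq:valid}.

Let the oracle answer $\bar\psi_0$ whenever this is valid. Consider an algorithm with $Q$ queries, and use the same coins under $P_0$ and $P_1$. Its queries under $P_0$ do not depend on $P_1$, so the two runs coincide except with probability $Q\delta_0$. When they coincide and $\|\hat x\|>1/(2s)$, they cannot both succeed. Hence $\frac23+0.98\cdot\frac23\le1+Q\delta_0$.
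\end{proof}

\begin{lemma}\label{lem:spread}
Let $K,K'$ be independent copies of a random subset of $\Gamma$, and suppose that $\Pb(\mu(K\cap K')>\kappa)\le\delta$. For every fixed function $\varphi\ge0$ on $\Gamma$,
\[
\Pb\Big(\E_t(\one_K\varphi)>\sqrt{2\kappa}\,\|\varphi\|_{L^2}\Big)\le\sqrt{\delta/\kappa}.
\]
\end{lemma}

\begin{proof}
Suppose that the event has probability $p>0$, and let $g$ be the conditional mean of $\one_K$ given the event. The Cauchy--Schwarz inequality gives $\|g\|_{L^2}^2>2\kappa$. On the other hand, $\|g\|_{L^2}^2$ is the conditional mean of $\mu(K\cap K')$ given that the event occurs for both copies. This is at most $\kappa+\delta/p^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:walsh}]
Let $\ell=\lfloor\log_2s\rfloor$, and let $V$ be a uniformly random subspace of codimension $\ell$. Under both laws an exposed equation has $b=1$. The other equations have $b=0$ under $P_0$ and $b=\one_V(t)$ under $P_1$. The solution $x_V$ has norm $2^{-\ell/2}\in(1/(2s),1]$.

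For an independent copy $V'$ we have $\mu(V\cap V')=2^{J-2\ell}$, where $J=\dim(V^\perp\cap V'^\perp)$. The space $V^\perp$ contains at most $2^{\ell(j+1)}$ linearly independent $(j+1)$-tuples. Each lies in $V'^\perp$ with probability at most $(2^\ell/n)^{j+1}$. Hence
\[
\Pb(J>j)\le(s^2/n)^{j+1}\le n^{-(j+1)/2}.
\]
Lemma~\ref{lem:spread} applies with $\kappa=2^{j-2\ell}\ge s^{-2}$, and its failure probability is at most $sn^{-(j+1)/4}\le n^{-j/4}$.

Fix a query $\psi$ and put $\varphi(t)=|\psi(t,1)-\psi(t,0)|$. Conditioning on $t$ shows that
\[
\beta(1-\beta)\|\varphi\|_{L^2}^2\le\operatorname{Var}_{P_0}\psi\le\bar\psi_0(1-\bar\psi_0).
\]
Also $|\bar\psi_1-\bar\psi_0|\le(1-\beta)\E_t(\one_V\varphi)$. Except with probability $n^{-j/4}$, therefore,
\[
|\bar\psi_1-\bar\psi_0|^2\le\frac{2\kappa}\beta\,\bar\psi_0(1-\bar\psi_0)\le\frac{\bar\psi_0(1-\bar\psi_0)}{2M},
\]
because $\kappa\le4\cdot2^j/s^2\le\beta/(4M)$. Now apply Lemma~\ref{lem:sq}.
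\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
For the lower bound, take $j=\lfloor\log_2(\beta s^2/(16M))\rfloor$ in Theorem~\ref{th:walsh}. For the upper bound, take $j=\lceil150\log_2(C\gamma^{-2}s^2/M)\rceil$ and $R=1$ in Theorem~\ref{th:upper}(b), and run $\lceil\log_2(4s)\rceil$ iterations. If $C_\beta$ is large enough, the first choice has $j\ge1$, the second has $2^j\le s$, and both are within absolute constant factors of $\log(s^2/M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fourier}]
Asymptotic notation refers to $n\to\infty$ with $\alpha,\beta,\varepsilon,B$ fixed. Set
\[
j=\lceil4B\rceil+4,\qquad \ell=\lceil2j/\varepsilon\rceil,\qquad p=\lceil\log^2n\rceil,\qquad w=\lceil(B+1)\log_2n\rceil,
\]
\[
N=\lceil Cp^2\log n\rceil,\qquad L=\big\lfloor(s/N)^{1/\ell}/(2w)\big\rfloor .
\]
Then $L^\ell=s^{1-o(1)}$ and $N(2Lw)^\ell\le s$. Write $|y|_{\mathbb T}$ for the distance from $y$ to the nearest integer.

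\smallskip\noindent\textbf{Step 1: the instance.}
Let $\theta_1,\dots,\theta_\ell$ be independent and uniform in $\mathbb Z/n\mathbb Z$. Define
\[
U(y)=\frac1{2L}\sum_{a=0}^{2L-1}e^{2\pi\mathrm iay},\qquad F(t)=\prod_{i=1}^\ell U(\theta_it/n)^w,\qquad K=\Big\{t:\max_i|\theta_it/n|_{\mathbb T}\le\frac1{2L}\Big\}.
\]
We have $|F|\le1=F(0)$. Since $|U(y)|\le1/(4L|y|_{\mathbb T})$, the set $K_0=\{t:|F(t)|>2^{-w}\}$ is contained in $K$.

By Hoeffding's inequality and a union bound, there are fixed frequencies $\xi_1,\dots,\xi_N$ with $|N^{-1}\sum_i\chi_{\xi_i}(t)|\le1/(2p)$ for all $t\ne0$. Let
\[
G=N^{-1/2}\sum_{i=1}^Ng_i\chi_{\xi_i},
\]
where the $g_i$ are independent standard complex Gaussians, independent of $\theta$. Define $\hat x$ by $f_{\hat x}=FG/10$. It has at most $N(2Lw)^\ell\le s$ nonzero entries.

Let $\mathcal N(v)$ be the centered circular complex Gaussian law of variance $v$, and let
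\[
\mathcal M=\frac1w\sum_{i=1}^w\mathcal N(4^{1-i}/50).
\]
Under both laws, an exposed equation has $b$ drawn from $\mathcal M$ independently of $t$. The other equations have $b=0$ under $P_0$ and $b=\one_{K_0}(t)f_{\hat x}(t)$ under $P_1$.

With probability at least $0.98$ we have $\|G\|_{L^2}\le10$ and $|G(0)|\ge1/10$. On this event, for large $n$,
\[
1\ge\|\hat x\|\ge\frac{|f_{\hat x}(0)|}{\sqrt s}\ge\frac1{100\sqrt s}>\frac1{2s},
\]
and $|f_{\hat x}|\le2^{-w}\sqrt n\le n^{-B}$ outside $K_0$. So $P_1$ is as required in Lemma~\ref{lem:sq}.

\smallskip\noindent\textbf{Step 2: two Bohr sets rarely have a large intersection.}
Let $K'$ be defined by an independent copy $\theta'$. The function $|L^{-1}\sum_{a=0}^{L-1}e^{2\pi\mathrm iay}|^2$ is at least $4/\pi^2$ when $|y|_{\mathbb T}\le1/(2L)$. Its Fourier coefficients lie in $[0,1/L]$ and vanish at frequencies of modulus at least $L$. Therefore
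\[
\mu(K\cap K')\le\Big(\frac{\pi^2}{4L}\Big)^{2\ell}|\mathcal R|,\qquad
\mathcal R=\{a\in\mathbb Z^{2\ell}:\|a\|_\infty<L,\ a\cdot(\theta,\theta')\equiv0\bmod n\}.
\]
If $\mathcal R$ has rank at most $j$ over $\mathbb Q$, its elements are determined by some $j$ coordinates, so $|\mathcal R|\le(2L)^j$.

Now fix $j+1$ linearly independent integer vectors with entries of modulus less than $L$. They have a nonzero $(j+1)\times(j+1)$ minor, of modulus at most $((j+1)L)^{j+1}$. By the Smith normal form, a square system of congruences modulo $n$ with nonzero determinant has at most as many solutions as the modulus of that determinant. Conditioning on the variables outside the minor, we see that all $j+1$ vectors lie in $\mathcal R$ with probability at most $((j+1)L/n)^{j+1}$. For large $n$, a union bound gives
\[
\Pb(\operatorname{rank}\mathcal R>j)\le\Big(\frac{(2L)^{2\ell}(j+1)L}n\Big)^{j+1}\le\Big(\frac{s^{5/2}}n\Big)^{j+1}\le n^{-(j+1)/2}.
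\]
Thus Lemma~\ref{lem:spread} applies with
\[
\kappa=\Big(\frac{\pi^2}{4L}\Big)^{2\ell}(2L)^j,\qquad s^{-2}\le\kappa\le s^{-2+\varepsilon/2+o(1)}.
\]
Its failure probability is at most $sn^{-(j+1)/4}\le n^{-B-1}$.

\smallskip\noindent\textbf{Step 3: the values of the signal are hidden.}
Fix a query $\psi$. Replacing it by $1-\psi$ if necessary, assume that $\bar\psi_0\le1/2$. Put
\[
\varphi(t)=\psi(t,0)+\int\psi(t,b)\,d\mathcal M(b).
\]
Then $0\le\varphi\le2$ and $\beta\,\E_t\varphi\le\bar\psi_0$, so $\|\varphi\|_{L^2}^2\le2\bar\psi_0/\beta$.

Condition on $\theta$. At any $p'\le p$ distinct points, the covariance matrix of $G$ has eigenvalues in $[1/2,3/2]$, by Gershgorin's theorem. The joint law of these values is therefore at most $4^{p'}\mathcal N(2)^{\otimes p'}$ as a measure. If $t\in K_0$, then $2^{-i}<|F(t)|\le2^{1-i}$ for some $1\le i\le w$, and so
\[
\mathcal N(|F(t)|^2/50)\le4\,\mathcal N(4^{1-i}/50)\le4w\,\mathcal M .
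\]
It follows that the variables $X_t=\psi(t,f_{\hat x}(t))\in[0,1]$ satisfy
\[
\E\prod_{t\in Y}X_t\le\prod_{t\in Y}16w\varphi(t)\qquad\text{for all }Y\subset K_0\text{ with }|Y|\le p.
\]
Expand the $p$-th power of $\sum_{t\in K_0}X_t$. Each successive index is either new or repeats one of at most $p$ earlier ones, and a repeated factor is at most $1$. Hence
\[
\E\Big(\sum_{t\in K_0}X_t\Big)^p\le\Big(16w\sum_{t\in K}\varphi(t)+p\Big)^p .
\]
By Markov's inequality, except with probability $2^{-p}\le n^{-B-1}$,
\begin{equation}\label{eq:values}
\frac1n\sum_{t\in K_0}X_t\le32w\,\E_t(\one_K\varphi)+\frac{2p}n .
\end{equation}

\noindent\textbf{Step 4: conclusion.}
We have
\[
\bar\psi_1-\bar\psi_0=(1-\beta)\Big(\frac1n\sum_{t\in K_0}X_t-\frac1n\sum_{t\in K_0}\psi(t,0)\Big).
\]
Both averages are nonnegative, and the second is at most $\E_t(\one_K\varphi)$. By \eqref{eq:values} and Step~2, except with probability $2n^{-B-1}$,
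\[
|\bar\psi_1-\bar\psi_0|\le64w\sqrt{\kappa\bar\psi_0/\beta}+\frac{2p}n .
\]
Since $M\le s^{2-\varepsilon}$, we have $w^2\kappa M\to0$ and $pM/n\to0$. For large $n$ the last bound therefore implies \eqref{eq:valid}, uniformly in $\psi$. By Lemma~\ref{lem:sq}, recovery needs at least $n^{B+1}/8>n^B$ queries.
\end{proof}

\end{document}
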